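# Multivariate Density Deconvolution with Arbitrarily Dependent Measurement Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distribution of a $p$-dimensional latent vector $\mathbf X$ observed through $m$ unbiased replicates. The error law of each component is given, is complete, has a density continuous in the true value, and has bounded variance. The dependence among the $p$ errors is arbitrary and may change with $\mathbf X$. We show that the joint distribution is identified in all such models exactly when $m\ge p$, and we measure the worst-case ambiguity left by fewer replicates. For a population proportion defined by thresholds, it equals twice the error of a best polynomial approximation of degree $m$. For the joint law of $d$ additive Lipschitz scores, it is at most of order $\min(d,m)\,m^{-3/2}$ in Wasserstein distance, whatever the value of $p$. This order is attained by group averages when $p\ge 20m$ and the components share a smooth error law. In that setting no method recovers the full joint law to a better order than subject means do, whereas a single score gains a factor $m$. For standard normal marginal errors, bounded fourth moments, $p>2m$ and $n\ge m^6$ subjects, the minimax risk for the distribution of the average component is of order $m^{-3/2}+(m\log n)^{-1/2}$.

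**Some Key Words:** Approximate degree, Measurement errors, Minimax rates, Multivariate density deconvolution, Partial identification, Replicates.

**Short Title:** Deconvolution with Dependent Errors

## 1 Introduction

In many studies the target is the distribution of a vector $\mathbf X=(X_1,\dots,X_p)$ that is seen only through replicates $\mathbf W_j=\mathbf X+\mathbf U_j$, $j=1,\dots,m$. In a dietary survey, $\mathbf X$ holds the long-term intakes of $p$ nutrients and $\mathbf W_j$ is the recall for one day. Errors made on the same day are dependent. The law of a single error $U_{j\ell}$ given $X_\ell$ can be studied by univariate methods. The way in which the dependence among the errors changes with $\mathbf X$ is far harder to model.

Sarkar, et al. (2014) argued that the error in each component is associated exclusively with that component. They took $U_{j\ell}=s_\ell(X_\ell)\epsilon_{j\ell}$ with $\boldsymbol\epsilon_j$ independent of $\mathbf X$, which also forces the copula of the errors to be the same for all subjects. Their Section S.5.3 leaves varying error correlations for future work. Their Section S.10 names the quantities that nutritionists want: the joint distribution, proportions of people below several thresholds, and the distribution of a diet quality score.

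This article determines how well these three quantities can be recovered with no assumption on the dependence. Suppose that the marginal error laws are given, are continuous and complete, and have bounded variance. In the worst case over the dependence, the answers are as follows.

1. The joint distribution is identified exactly when $m\ge p$ (Theorem 1).
2. Approximating a value of the joint distribution function to a fixed accuracy takes $m$ of order $\sqrt p$. An exact formula covers every event defined by thresholds (Theorem 2).
3. The joint law of $d$ additive Lipschitz scores is determined to order $\min(d,m)m^{-3/2}$ in every dimension. This is sharp for a common smooth error law when $p\ge20m$, and for $d=1$ when $p>2m$ (Theorem 3).
4. For standard normal marginal errors, bounded fourth moments, $p>2m$ and $n\ge m^6$, the minimax risk for the law of the average component is of order $m^{-3/2}+(m\log n)^{-1/2}$ (Theorem 4).

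The last two are the main results. The naive method, which treats subject means as exact, has worst-case error of order $m^{-1/2}$. Under the conditions of item 3, this order cannot be improved for the full joint law, even with infinitely many subjects. For one score it can be improved by a factor $m$, and by no more.

Existing theory restricts the joint law of the errors. Dedecker and Michel (2013) and Scricciolo (2026) obtain Wasserstein rates for known errors that are independent of $\mathbf X$. Gassiat, et al. (2022) and Capitao-Miniconi, et al. (2024) allow an unknown error law but keep this independence. Sarkar, et al. (2021) and Roy and Sarkar (2021) let the errors depend on $\mathbf X$ through structured models. Hu and Schennach (2008) need only three replicates, provided that the joint error kernel is injective. Under related rank or completeness conditions, four replicates rule out all competing mixtures; see Vandermeulen and Scott (2019), Newman (2026) and Proposition A.16 of arXiv:2612.20361. Our results show that completeness of each marginal kernel is much weaker than such joint conditions, and they quantify the difference.

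The closest quantitative result that we know is that of Tian, et al. (2017). They showed that $m$ binary replicates determine a univariate distribution to order $1/m$. We know of no earlier bounds of this kind for given marginals and free dependence.

Several of our tools come from other fields. Recovering the probability of an intersection from low-order marginals is the problem of Linial and Nisan (1990). The duality in Theorem 2 is standard in that literature (Bogdanov, et al. 2016). Lemma 2 builds a dependent error law from a squared linear form, as in the oracle interrogation of van Dam (1998), and adapts it to prescribed marginals. Lemma 3 combines localization by a pilot estimate (Han, et al. 2018) with the splitting by magnitude used in quantum summation (Heinrich, 2002; Montanaro, 2015). No quantum theory is needed below.

Section 2 sets out the model, and Section 3 treats identifiability. Section 4 gives the sharp bounds for scores, and Section 5 gives the minimax rate. Section 6 contains an example and Section 7 a discussion. The longer proofs are in the Supplementary Materials.

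## 2 Deconvolution Models

### 2.1 The Marginal Error Laws

Each $X_\ell$ takes values in a nondegenerate interval $\mathcal X\subseteq\mathbb R$. Let $K_\ell(\cdot\mid x)$ be the law of $W_{j\ell}$ for a subject with $X_\ell=x$.

**Conditions 1.** *For each $\ell$:*

1. *$K_\ell(\cdot\mid x)$ has mean $x$, variance at most $\sigma^2$, and a density $f_\ell(w\mid x)$ that is continuous in $x$ for every $w$.*
2. *The only finite signed measure $\nu$ on $\mathcal X$ with $\int K_\ell(\cdot\mid x)\,\nu(dx)=0$ is $\nu=0$.*

Part 2 is what we mean by completeness. It says that univariate deconvolution is possible. The errors may be conditionally heteroscedastic, skewed or multimodal.

The lower bounds of Section 4 use one further condition. Write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Conditions 2.** *$K_1=\dots=K_p=K$. There are $x_0$ and $\delta_0,\kappa>0$ such that $[x_0,x_0+\delta_0]\subseteq\mathcal X$ and $d_H\{K(\cdot\mid x_0),K(\cdot\mid x_0+\delta)\}\le\kappa\delta$ for $0<\delta\le\delta_0$.*

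Both sets of conditions hold for additive normal or Laplace errors. They also hold for multiplicative lognormal errors of mean one on a compact interval of positive values.

We treat the $K_\ell$ as given. Theorems 1 to 3 also apply to unknown $K_\ell$ whenever the univariate submodels identify them, as they do for $m\ge3$ under the conditions of Hu and Schennach (2008).

### 2.2 The Dependence among the Errors

A *model* is the law of a pair $(\mathbf X,Q)$, where $Q$ is a random probability measure on $\mathbb R^p$ with marginals $K_\ell(\cdot\mid X_\ell)$. Given $(\mathbf X,Q)$, the replicates $\mathbf W_1,\dots,\mathbf W_m$ are independent draws from $Q$. Every subject may therefore have a different error copula. Two models are *equivalent* if they give the same law to $(\mathbf W_1,\dots,\mathbf W_m)$.

An *exclusive mechanism* is a representation
$$W_{j\ell}=g_\ell(X_\ell,\boldsymbol\epsilon_j),\qquad \ell=1,\dots,p, \tag{1}$$
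with the required marginals. Here the $\boldsymbol\epsilon_j$ are independent and identically distributed random elements, independent of $\mathbf X$. We write $Q_{\mathbf x}$ for the resulting law of $\mathbf W_j$ given $\mathbf X=\mathbf x$. This is the exclusive association of Sarkar, et al. (2014) without their restriction on the copula.

All our upper bounds hold over all models. Each of our lower bounds uses two models that share one exclusive mechanism.

Throughout, $C$ and $c$ are positive universal constants whose values may change. For $S\subseteq\{1,\dots,p\}$ we write $\mathbf X_S=(X_\ell)_{\ell\in S}$.

## 3 Model Identifiability

Errors made on different days are conditionally independent. The following elementary lemma exploits this by taking different components from different days.

**Lemma 1.** *Under Conditions 1, if $k+|S|\le m$, equivalent models give the same law to $(\mathbf W_1,\dots,\mathbf W_k,\mathbf X_S)$.*

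*Proof.* Let $S=\{\ell_1,\dots,\ell_r\}$. The observed vector $(\mathbf W_1,\dots,\mathbf W_k,W_{k+1,\ell_1},\dots,W_{k+r,\ell_r})$ arises from $(\mathbf W_1,\dots,\mathbf W_k,\mathbf X_S)$ by passing each $X_{\ell_i}$ independently through $K_{\ell_i}$. Each of these $r$ operations is injective on finite signed measures. To see this, restrict the other variables to a measurable set and apply part 2 of Conditions 1. ∎

Thus all $m$-dimensional marginals of $\mathbf X$ are identified. Marginals of higher dimension need not be, even when the errors are almost independent. Let $d_{TV}$ denote the total variation distance, with maximum value one.

**Theorem 1.** *Assume Conditions 1.*

1. *If $m\ge p$, equivalent models have the same distribution of $\mathbf X$.*
2. *Let $m<p$, let $f$ be any continuous density on $\mathcal X^p$, and let $0<\varepsilon<1$. There is an exclusive mechanism with $d_{TV}\{Q_{\mathbf x},\otimes_\ell K_\ell(\cdot\mid x_\ell)\}\le\varepsilon$ for all $\mathbf x$, and there are densities $f^\pm$ with $(f^++f^-)/2=f$ and $d_{TV}(f^+,f^-)\ge1-\varepsilon$, such that $f$, $f^+$ and $f^-$ give equivalent models under this mechanism.*

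Next fix thresholds $t_\ell$ in the interior of $\mathcal X$, and put $B_\ell=1(X_\ell\le t_\ell)$. For $\varphi:\{0,1\}^p\to\mathbb R$, let
$$e_m(\varphi)=\min_{\deg P\le m}\ \max_{\mathbf b\in\{0,1\}^p}|\varphi(\mathbf b)-P(\mathbf b)|,$$
where $P$ ranges over real polynomials.

**Theorem 2.** *Under Conditions 1, the largest difference between the values of $E\varphi(\mathbf B)$ in two equivalent models is exactly $2e_m(\varphi)$.*

For $\varphi(\mathbf b)=1(\sum b_\ell\ge k)$ with $1\le k\le p$, and for $2^{-p}\le\varepsilon\le1/3$, the least $m$ with $e_m(\varphi)\le\varepsilon$ is of order
$$\sqrt{k(p-k+1)}+\sqrt{p\log(1/\varepsilon)}. \tag{2}$$
This is due to Paturi (1992) for $\varepsilon=1/3$ and to de Wolf (2008) in general.

By Theorem 2, (2) is the order of the number of replicates needed to determine, within $\pm\varepsilon$ in every model, the proportion of people deficient in at least $k$ nutrients. For the joint distribution function, $k=p$ and the order is $\sqrt{p\log(1/\varepsilon)}$. For deficiency in a majority of the nutrients it is $p$.

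## 4 Recovery of Joint Distributions and Scores

The examples behind Theorems 1 and 2 hide structure at very small scales. We now ask how large the hidden structure can be.

An *additive score* is a function
$$I(\mathbf x)=\sum_{\ell=1}^p a_\ell h_\ell(x_\ell),\qquad a_\ell\ge0,\quad\sum_\ell a_\ell\le1,$$
where each $h_\ell:\mathbb R\to\mathbb R$ has Lipschitz constant at most one. For laws on $\mathbb R^d$ we use the Wasserstein distance per coordinate,
$$\rho(F,F')=\inf\Big\{d^{-1}\sum_{e=1}^dE|Y_e-Y'_e|:\ \mathbf Y\sim F,\ \mathbf Y'\sim F'\Big\}.$$

For a vector $\mathbf I=(I_1,\dots,I_d)$ of scores, let $\Delta_m(\mathbf I)$ be the supremum of $\rho$ between the laws of $\mathbf I(\mathbf X)$ in two equivalent models. Whatever the sample size, every estimator of the law of $\mathbf I(\mathbf X)$ has worst-case risk at least $\Delta_m(\mathbf I)/2$.

**Theorem 3.** *Assume Conditions 1.*

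1. *For all $p$, $m$ and $d$, and any $d$ additive scores,*
$$\Delta_m(\mathbf I)\le C\sigma\,\frac{\min(d,m)}{m^{3/2}}.$$
2. *Assume also Conditions 2. Let $d$ divide $p$, and let $I_1,\dots,I_d$ be the averages over $d$ disjoint groups of $p/d$ components. If $p\ge20m$, or if $d=1$ and $p>2m$, then*
$$\Delta_m(\mathbf I)\ge c\,\min(\delta_0,\kappa^{-1})\,\frac{\min(d,m)}{m^{3/2}}.$$

The case $d=p$ is the full joint law, and the order is then $m^{-1/2}$. The law of the subject means is already within $\sigma m^{-1/2}$ of the truth. The case $d=1$ gives $m^{-3/2}$, however many components enter the score.

Two lemmas carry the proof. The first constructs errors under which one replicate sees only pairwise interactions among many components.

**Lemma 2.** *Let $K^+$ and $K^-$ be laws on $\mathbb R$ with $q\,d_H^2(K^+,K^-)\le1/64$. There are a random element $\boldsymbol\epsilon$ and maps $g_1,\dots,g_q$ such that $g_i(\pm1,\boldsymbol\epsilon)\sim K^\pm$, and the joint law of $\{g_i(z_i,\boldsymbol\epsilon)\}_{i\le q}$ is a polynomial of degree at most two in $\mathbf z\in\{-1,1\}^q$, with signed measures as coefficients.*

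The lemma allows the two true values of a component to be of order $q^{-1/2}$ apart. The simpler mechanism of Theorem 1 allows only order $q^{-1}$, which would not give the sharp bound.

The second lemma shows that a score can be located from low-order interactions far more accurately than by sampling its terms. For $m\ge10$, let $V_\ell$ be the median of the means of component $\ell$ in five disjoint batches of $\lfloor m/10\rfloor$ replicates. The pilot estimate $\mathbf V=(V_1,\dots,V_p)$ uses at most $m/2$ replicates.

**Lemma 3.** *There is a universal integer $C_1\ge5$ with the following property. Assume Conditions 1 and $m\ge10$. For every additive score $I$ and integer $N\ge1$, there is a rule for drawing a random variable $\widetilde I$ given $(\mathbf X,\mathbf V)$ such that:*

1. *$E|\widetilde I-I(\mathbf X)|\le C\sigma/(N\sqrt m)$ in every model;*
2. *for each Borel set $G$, $\Pr(\widetilde I\in G\mid\mathbf X,\mathbf V)$ is a finite sum of bounded functions of the form $u_S(\mathbf X_S,\mathbf V)$, with $|S|\le C_1N$.*

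## 5 Estimation

The construction in Lemma 3 also gives an estimator. Let $\mathcal X=\mathbb R$ and $K_\ell(\cdot\mid x)=\mathrm{Normal}(x,1)$. Let $F_I$ be the law of $I(\mathbf X)=p^{-1}\sum_\ell X_\ell$. With $n$ independent subjects, define
$$R(n,m,p)=\inf_{\widehat F}\ \sup\ E\rho(\widehat F,F_I),$$
where the supremum is over all models with $\max_\ell EX_\ell^4\le3$.

**Theorem 4.** *If $n\ge2$, $m\le n^{1/6}$ and $p>2m$, then*
$$c\Big(\frac1{m^{3/2}}+\frac1{\sqrt{m\log n}}\Big)\le R(n,m,p)\le C\Big(\frac1{m^{3/2}}+\frac1{\sqrt{m\log n}}\Big).$$
*The upper bound holds for every $p$.*

The second term is the rate of univariate deconvolution with known normal errors. It dominates until $\log n$ reaches order $m^2$. Up to that point the score is estimated at the univariate rate, with no model for the dependence and no cost for the dimension. Beyond it, further subjects do not improve the order.

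## 6 Example

Sarkar, et al. (2014) analyzed four nutrients using four recalls per subject. By Theorem 1, this is exactly the number needed to identify the joint distribution from the univariate submodels, given Conditions 1. Their assumption of a constant error copula is thus not needed for identification in that study.

With two recalls the position changes. Let $\varphi$ be the indicator that all four intakes are below their thresholds, and let $j$ count the intakes that are above. The quadratic taking the values $(5,1,-1,-1,1)/6$ at $j=0,\dots,4$ approximates $\varphi$ within $1/6$. Its error alternates in sign at $j=0,1,3,4$, so by symmetrization it is optimal. By Theorem 2, two populations can produce identically distributed recalls while this proportion differs between them by $1/3$.

## 7 Discussion

Once the dependence among the errors is left free, the number of replicates required depends sharply on the question asked. Exact recovery of the joint law takes $p$, and approximation of a joint deficiency proportion takes order $\sqrt p$. Recovery of the law of one score within $\varepsilon$ takes at most order $(\sigma/\varepsilon)^{2/3}$, whatever $p$ is.

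These are worst-case statements, and a particular mechanism can be much more informative. The lower bound in Theorem 2 puts all mass near the thresholds. The lower bound in Theorem 3 uses components with two possible values. On the other hand, the lower bounds hold even when the mechanism is revealed to the analyst, so they cannot be avoided by estimating it.

We have not determined the order of $\Delta_m$ for $p/20<m<p$ or, when $d=1$, for $p/2\le m<p$. Theorem 4 is restricted to known normal marginals and a linear score. Finite-sample rates with estimated heteroscedastic marginals remain open.

## References

Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO 2016*.

Capitao-Miniconi, J., Gassiat, E. and Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

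de Wolf, R. (2008). A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. *Quantum Information and Computation*, 8, 943-950.

Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *Journal of Multivariate Analysis*, 122, 278-291.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50, 303-323.

Han, Y., Jiao, J. and Weissman, T. (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT 2018*.

Heinrich, S. (2002). Quantum summation with an application to integration. *Journal of Complexity*, 18, 1-50.

Hu, Y. and Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 195-216.

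Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica*, 10, 349-365.

Montanaro, A. (2015). Quantum speedup of Monte Carlo methods. *Proceedings of the Royal Society A*, 471, 20150301.

Newman, M. (2026). On rigidity of infinite exchangeable sequences. arXiv:2610.18992.

*Overlap matching: learning to measure information from grouped observations* (2026). arXiv:2612.20361.

Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. *STOC 1992*, 468-474.

Roy, A. and Sarkar, A. (2021). Bayesian semiparametric multivariate density deconvolution via stochastic rotation of replicates. arXiv:2107.06436.

Sarkar, A., Pati, D., Mallick, B. K. and Carroll, R. J. (2014). Bayesian semiparametric multivariate density deconvolution. arXiv:1404.6462.

Sarkar, A., Pati, D., Mallick, B. K. and Carroll, R. J. (2021). Bayesian copula density deconvolution for zero-inflated data in nutritional epidemiology. *Journal of the American Statistical Association*, 116, 1075-1087.

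Scricciolo, C. (2026). Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence. arXiv:2610.11760.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS 2017*.

van Dam, W. (1998). Quantum oracle interrogation: getting all information for almost half the price. *FOCS 1998*, 362-367.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2704-2733.

# Supplementary Materials

## S.1 Proofs of Theorems 1 and 2

Fix $0<\eta\le1/p$. Call an interval $E\subseteq\mathcal X$ *small* for component $\ell$ if
$$\int\inf_{x\in E}f_\ell(w\mid x)\,dw\ge1-\eta .$$
By continuity and monotone convergence, every point of $\mathcal X$ has a small relative neighborhood. Subintervals of small intervals are small.

**Lemma 4.** *For each $\ell$, take finitely many disjoint small intervals. There is an exclusive mechanism with $d_{TV}\{Q_{\mathbf x},\otimes_\ell K_\ell(\cdot\mid x_\ell)\}\le2p\eta$ such that, on each product of these intervals, $\mathbf x\mapsto Q_{\mathbf x}^{\otimes m}$ is a finite sum of functions of at most $m$ coordinates.*

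*Proof.* For $x$ in one of the intervals $E$, let $M_\ell(\cdot\mid x)$ be the law with density proportional to $\inf_{x'\in E}f_\ell(\cdot\mid x')$. Elsewhere put $M_\ell=K_\ell$. Then $R_\ell=\{K_\ell-(1-\eta)M_\ell\}/\eta$ is a probability kernel.

Let $J$ take each of the values $1,\dots,p$ with probability $\eta$, and the value $0$ otherwise. Given $J$, draw the components independently, using $R_\ell(\cdot\mid x_\ell)$ if $J=\ell$ and $M_\ell(\cdot\mid x_\ell)$ if not. The marginals are the $K_\ell$. Quantile transforms of independent uniform variables put the mechanism in the form (1).

Both $Q_{\mathbf x}$ and the product of its marginals are within $p\eta$ of $\otimes_\ell M_\ell(\cdot\mid x_\ell)$. On a product of the intervals, the $M_\ell$ are constant. There $Q_{\mathbf x}$ is a sum of functions of one coordinate, and expanding its $m$th power completes the proof. ∎

*Proof of Theorem 1.* Part 1 is Lemma 1 with $k=0$.

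For part 2, let $\eta=\varepsilon/(2p)$. Choose a compact interval $E_0\subseteq\mathcal X$ with $\int_{E_0^p}f>1-\varepsilon/2$, and divide it into equal subintervals. Let $\underline f$ be the infimum of $f$ on each product of subintervals, and zero outside $E_0^p$. If the division is fine enough, all subintervals are small for every $\ell$, and $\int\underline f\ge1-\varepsilon$.

Let $\varsigma$ equal $1$ on the left half of each subinterval and $-1$ on the right half. Put
$$f^\pm(\mathbf x)=f(\mathbf x)\pm\underline f(\mathbf x)\prod_\ell\varsigma(x_\ell)\ge0 .$$
On each product cell, $\prod_\ell\varsigma(x_\ell)$ is orthogonal to every bounded function that omits a coordinate. Hence $f^\pm$ are densities. Since $m<p$, under the mechanism of Lemma 4 they give the same observed law as $f$. Finally, $d_{TV}(f^+,f^-)=\int\underline f$. ∎

*Proof of Theorem 2.* By Lemma 1, $EP(\mathbf B)$ is the same in equivalent models whenever $\deg P\le m$. The difference is therefore at most $2e_m(\varphi)$.

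Suppose that $e_m(\varphi)>0$. By duality in the maximum norm, there is a signed measure $\nu$ on $\{0,1\}^p$ of norm two that annihilates polynomials of degree at most $m$ and has $\int\varphi\,d\nu=2e_m(\varphi)$. Its positive and negative parts are probability laws with the same marginals of order at most $m$.

Take a small interval with $t_\ell$ in its interior for each $\ell$. Draw $\mathbf B$ from one of the two laws. Given $\mathbf B$, draw the $X_\ell$ independently and uniformly from the part of the interval on the side of $t_\ell$ that $B_\ell$ prescribes. The two resulting laws of $\mathbf X$ have the same marginals of order at most $m$. By Lemma 4 they give equivalent models. ∎

## S.2 Proof of Lemma 2

We may assume that $K^+\ne K^-$.

*Step 1: reduction to biased signs.* We construct a random label $(w^+,w^-,A)$, with $0\le A\le1$, such that
$$K^z=E\Big(\frac{1+zA}2\,\delta_{w^+}+\frac{1-zA}2\,\delta_{w^-}\Big)\ \ (z=\pm1),\qquad EA^2\le2d_H^2(K^+,K^-). \tag{S.1}$$

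Let $\bar K=(K^++K^-)/2$ and write $K^z=(1+z\theta)\bar K$, so that $|\theta|\le1$. Let $\theta_+$ and $\theta_-$ be the positive and negative parts of $\theta$, and put $\tau=\int\theta_+\,d\bar K=\int\theta_-\,d\bar K$. On $\{\theta(w^+)>0>\theta(w^-)\}$ define
$$A=\max\{\theta_+(w^+),\theta_-(w^-)\},\qquad \lambda(dw^+,dw^-)=\frac{2\theta_+(w^+)\theta_-(w^-)}{\tau A}\,\bar K(dw^+)\bar K(dw^-).$$
Then $\frac12\int A(\delta_{w^+}-\delta_{w^-})\,d\lambda=\theta\bar K$.

Since $A\ge\theta_+(w^+)$, the measure $\frac12\int\delta_{w^+}d\lambda$ is at most the restriction of $\bar K$ to $\{\theta>0\}$. The corresponding statement holds for $w^-$ and $\{\theta<0\}$. So $\bar K-\frac12\int(\delta_{w^+}+\delta_{w^-})\,d\lambda$ is nonnegative. Complete $\lambda$ to a probability law by placing this remainder on the labels $(w,w,0)$. This gives the first part of (S.1).

The bound $A\le\theta_+(w^+)+\theta_-(w^-)$ gives $EA^2\le2\int\theta^2d\bar K$. With $f^\pm$ now denoting densities of $K^\pm$,
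$$\int\theta^2d\bar K=\int\frac{(f^+-f^-)^2}{2(f^++f^-)}\le d_H^2(K^+,K^-).$$

It now suffices to generate $q$ labels and $q$ signs $\xi_i$ such that each label has the law just constructed and $E(\xi_i\mid\text{label } i)=A_i$. We let $g_i(z_i,\boldsymbol\epsilon)$ be $w_i^+$ if $z_i\xi_i=1$, and $w_i^-$ otherwise. By (S.1) the marginals are then correct.

*Step 2: coupling the labels and signs.* We have $qEA^2\le1/32$. Call a label *large* if $A>1/4$, and *ordinary* otherwise. The probability $\pi$ of a large label satisfies $2q\pi\le32qEA^2\le1$. Choose between two schemes with probability $1/2$ each.

In the first scheme, every label is drawn from the conditional law of an ordinary label. Put $b_i=2(1-\pi)A_i$. Then $b_i^2\le1/4$ and $qEb_i^2\le4qEA^2\le1/8$. Couple the labels so that $b_i^2$ is the quantile of its law at level $u+i/q$ modulo one, for a single uniform variable $u$.

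There is one level in each interval $[(i-1)/q,i/q)$. Each of the lowest $q-1$ values is at most the average of the quantile function over the next interval. Hence $\sum_ib_i^2\le1/8+1/4<1$ almost surely. Given the labels, draw $\boldsymbol\xi\in\{-1,1\}^q$ with probability
$$2^{-q}\Big(1+\sum_ib_i\xi_i+\sum_{i<j}b_ib_j\xi_i\xi_j\Big)=2^{-q-1}\Big\{\Big(1+\sum_ib_i\xi_i\Big)^2+1-\sum_ib_i^2\Big\}. \tag{S.2}$$
The right side is nonnegative. The left side sums to one and gives $\xi_i$ the mean $b_i$.

In the second scheme, select at most one index, each with probability $2\pi$. The selected index receives a large label and a sign of mean $A_i$. The other indices receive ordinary labels and fair signs. Given the selection, all indices are treated independently.

Overall, label $i$ is large with probability $\pi$, so it has the correct law. Given a large label, the mean of $\xi_i$ is $A_i$. Given an ordinary label, it is $(b_i/2)/(1-\pi)=A_i$.

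*Step 3: the degree.* Condition on the scheme, the selection and the labels. The probability that $(z_i\xi_i)_i=\mathbf y$ is the probability that $\boldsymbol\xi=(z_iy_i)_i$. By (S.2), this has degree at most two in $\mathbf z$ in the first scheme. It has degree at most one in the second. The output is a function of $\mathbf y$ and the labels, and averaging preserves the degree. ∎

## S.3 Proof of Lemma 3

We first record a classical property of Jackson's kernel in the form that we need. The norm of a signed measure is its total variation.

**Lemma 5.** *For each integer $M\ge1$ there are signed measures $\mu_0,\dots,\mu_{2M}$ on $[0,1]$, with $\sum_i\|\mu_i\|\le C^M$, such that $\sum_iy^i\mu_i$ is a probability law for every $y\in[0,1]$. A draw $\widetilde y$ from this law satisfies*
$$E|\widetilde y-y|\le C(\sqrt y/M+1/M^2).$$

*Proof.* Let $\zeta$ have density proportional to $\{\sin(M\zeta/2)/\sin(\zeta/2)\}^4$ on $[-\pi,\pi]$. This density is an even trigonometric polynomial of degree $2M-2$. The numerator of $E\zeta^2$ is at most $CM$ and its normalizer is at least $cM^3$, so $E\zeta^2\le C/M^2$.

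Write $y=(1-\cos\vartheta)/2$ and put $\widetilde y=\{1-\cos(\vartheta+\zeta)\}/2$. Taylor's formula gives $|\widetilde y-y|\le\sqrt y\,|\zeta|+\zeta^2/4$, which proves the error bound.

For bounded measurable $u$,
$$Eu(\widetilde y)=\frac1{2\pi}\int_{-\pi}^{\pi}u\Big(\frac{1-\cos\omega}2\Big)\Big\{1+2\sum_{r=1}^{2M-2}E(\cos r\zeta)\cos(r\omega)\,T_r(1-2y)\Big\}d\omega,$$
where $T_r$ is the Chebyshev polynomial. The coefficients of $T_r(1-2y)$ alternate in sign, so their absolute values sum to $T_r(3)\le6^r$. ∎

Since the total mass is one for all $y$, the measure $\mu_0$ has mass one and the other $\mu_i$ have mass zero.

*Step 1: localization.* Put $s=\sigma/\sqrt m$ and $Z_\ell=\{h_\ell(X_\ell)-h_\ell(V_\ell)\}/s$, so that
$$I(\mathbf X)=I(\mathbf V)+s\sum_\ell a_\ell Z_\ell .$$
Given $(\mathbf X,Q)$, the five batch means of component $\ell$ are independent, with mean $X_\ell$ and variance at most $20s^2$. If their median is farther than $ts$ from $X_\ell$, then so are three of them. By Chebyshev's inequality, $\Pr(|Z_\ell|>t)\le10(20/t^2)^3$. Hence $EZ_\ell^4\le C$.

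*Step 2: bounded layers.* Let
$$\psi(u)=\tfrac43\sin u-\tfrac16\sin2u,\qquad \chi(u)=\psi(u)-\tfrac12\psi(2u).$$
Near zero, $\psi(u)=u+O(u^5)$. Therefore $|u-\psi(u)|\le Cu^4$ for all $u$. The function $\chi$ is $2\pi$-periodic and is $O(u^5)$ near zero. So there is a constant $D$ with $|\psi|\le D$ and $|\chi(u)|\le D\sin^4(u/2)$.

Define
$$v_0^\pm(z)=\tfrac12\{1\pm\psi(z)/D\},\qquad v_k^\pm(z)=\tfrac12\{\sin^4(2^{-k-1}z)\pm\chi(2^{-k}z)/D\}\quad(k\ge1).$$
These functions take values in $[0,1]$, and $v_k^\pm(z)\le16^{-k}z^4$ for $k\ge1$. Telescoping gives
$$D\sum_{k=0}^L2^k\{v_k^+(z)-v_k^-(z)\}=2^L\psi(2^{-L}z),\qquad |z-2^L\psi(2^{-L}z)|\le C8^{-L}z^4 .$$

Let $L\ge0$ be the least integer with $8^L\ge N$, so that $2^L\le2N^{1/3}$. Put $Y_k^\pm=\sum_\ell a_\ell v_k^\pm(Z_\ell)$. Then $Y_k^\pm\in[0,1]$, $EY_k^\pm\le C16^{-k}$, and
$$E\Big|I(\mathbf X)-I(\mathbf V)-Ds\sum_{k=0}^L2^k(Y_k^+-Y_k^-)\Big|\le Cs/N. \tag{S.3}$$

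*Step 3: randomization.* Let $N_k=\lceil2^{-k/2}N\rceil$. Then $4\sum_{k\le L}N_k\le C_1N$ for a universal integer $C_1\ge5$. Given $(\mathbf X,\mathbf V)$, draw the variables $\widetilde Y_k^\pm$ independently by Lemma 5, with $y=Y_k^\pm$ and $M=N_k$. Set
$$\widetilde I=I(\mathbf V)+Ds\sum_{k=0}^L2^k(\widetilde Y_k^+-\widetilde Y_k^-). \tag{S.4}$$
By Lemma 5 and Jensen's inequality, the randomization adds to (S.3) at most
$$Cs\sum_{k=0}^L2^k\Big(\frac{4^{-k}}{N_k}+\frac1{N_k^2}\Big)\le Cs\sum_{k=0}^L\Big(\frac{2^{-k/2}}N+\frac{4^k}{N^2}\Big)\le\frac{Cs}N .$$
This proves part 1.

The conditional law of $\widetilde I$ is a polynomial in the $Y_k^\pm$ of total degree at most $C_1N$. Its coefficients are signed measures of bounded norm that depend only on $\mathbf V$. Each $Y_k^\pm$ is a sum of bounded functions of single pairs $(X_\ell,V_\ell)$. Expanding the monomials proves part 2. ∎

## S.4 Proof of Theorem 3

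*Part 1.* Let $N=\lfloor m/(2C_1d)\rfloor$.

Suppose first that $N\ge1$. Then $m\ge10$ and $N\ge m/(4C_1d)$. Apply Lemma 3 to each score, with a common pilot $\mathbf V$ and conditionally independent draws. The conditional probability that $(\widetilde I_1,\dots,\widetilde I_d)$ lies in a given rectangle is a sum of bounded functions of $(\mathbf X_S,\mathbf V)$ with $|S|\le dC_1N\le m/2$.

The pilot uses at most $m/2$ replicates. By Lemma 1, the law of $(\widetilde I_1,\dots,\widetilde I_d)$ is therefore the same in equivalent models. In each model it is within $C\sigma/(N\sqrt m)\le C\sigma d\,m^{-3/2}$ of the law of $\mathbf I(\mathbf X)$. Since $d\le m$ here, the triangle inequality gives the result.

Suppose next that $N=0$, so that $\min(d,m)\ge m/(2C_1)$. Let $\overline{\mathbf W}$ be the subject mean. The law of $\mathbf I(\overline{\mathbf W})$ is the same in equivalent models, and it is within $\sigma/\sqrt m$ of the law of $\mathbf I(\mathbf X)$. The result again follows.

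*Part 2.* If $p\ge20m$, put $d'=\min(d,20m)$ and $r=\lceil20m/d'\rceil$. In the remaining case, put $d'=1$ and $r=2m+1$. Let $q=rd'$ and $k=\lfloor d'/10\rfloor$. In both cases,
$$r\le p/d,\qquad q\le40m,\qquad d'\ge\min(d,m),\qquad \lfloor2m/r\rfloor\le k. \tag{S.5}$$

*Step 1: two distant laws with equal low-order moments.* The usual entropy bound gives $v=\sum_{i\le k}\binom{d'}i<2^{d'/2}$, because the binary entropy of $1/10$ is below $1/2$. Greedy selection gives at least $2^{d'}/v>v$ points of $\{-1,1\}^{d'}$ with pairwise Hamming distances above $k$.

There are only $v$ multilinear monomials of degree at most $k$. Some nonzero signed measure on the selected points therefore annihilates all of them. Let $\nu$ and $\nu'$ be its normalized positive and negative parts. They have equal moments up to order $k$. Any point in the support of $\nu$ differs from any point in the support of $\nu'$ in more than $d'/10$ positions.

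Draw $\mathbf y$ from $\nu$ or from $\nu'$. Given $\mathbf y$, draw the rows of a $d'\times r$ array $\mathbf z$ of signs independently, with row $i$ uniform subject to $\prod_jz_{ij}=y_i$. A multilinear monomial in $\mathbf z$ has conditional mean zero unless it is a product of complete rows. In that case it equals a monomial in $\mathbf y$. By (S.5), all polynomials in $\mathbf z$ of degree at most $2m$ have the same mean under the two choices.

*Step 2: the models.* Let $\delta=\min(\delta_0,\kappa^{-1})/(8\sqrt q)$, and put $K^-=K(\cdot\mid x_0)$ and $K^+=K(\cdot\mid x_0+\delta)$. Then Lemma 2 applies, with the $q$ indices labeled by the pairs $(i,j)$.

Assign $\lfloor d/d'\rfloor$ of the $d$ groups to each row $i$. Within each such group, assign $\lfloor p/(dr)\rfloor$ components to each entry $z_{ij}$. An assigned component equals $x_0+\delta$ if its sign is $1$, and $x_0$ if its sign is $-1$. All other components equal $x_0$.

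An assigned component is reported as $g_{ij}(1,\boldsymbol\epsilon)$ when its true value is $x_0+\delta$, and as $g_{ij}(-1,\boldsymbol\epsilon)$ when its true value is $x_0$. At other true values, and for unassigned components, use independent draws from $K$. This is an exclusive mechanism.

The law of one replicate has degree at most two in $\mathbf z$, so the law of $m$ replicates has degree at most $2m$. By Step 1, the two models are equivalent.

*Step 3: the distance.* If $y_i\ne y_i'$, the corresponding rows contain different numbers of positive signs. Each score assigned to that row then differs by at least $\delta\lfloor p/(dr)\rfloor d/p\ge\delta/(2r)$. This happens for at least $(d'/10)\lfloor d/d'\rfloor\ge d/20$ scores, under any coupling. By (S.5),
$$\Delta_m(\mathbf I)\ge\frac{\delta}{40r}=\frac{\delta d'}{40q}\ge c\,\min(\delta_0,\kappa^{-1})\frac{\min(d,m)}{m^{3/2}}. \qquad∎$$

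## S.5 Proof of Theorem 4

On the real line, $\rho$ is the $L_1$ distance between distribution functions. Here $s=m^{-1/2}$.

*Upper bound.* Let $N=\lfloor c_1\min(m,\sqrt{\log n})\rfloor$, where $c_1\le1/(2C_1)$ is a small universal constant.

If $N=0$, the stated rate is at least $c\,m^{-1/2}$. The empirical law of $I(\overline{\mathbf W})$ has risk at most $m^{-1/2}+Cn^{-1/2}$ by the fourth moment bound, and this suffices.

Let $N\ge1$, and use the construction of Section S.3 with $h_\ell(x)=x$ and $a_\ell=1/p$. For each subject, form $C_1N$ disjoint batches from the replicates not used by the pilot. Each batch has size $b=\lfloor m/(2C_1N)\rfloor\ge m/(4C_1N)$.

Let $\overline W_\ell$ be the mean of component $\ell$ in one batch. Given $(\mathbf X,Q,\mathbf V)$, the variable $(\overline W_\ell-V_\ell)/s$ is $\mathrm{Normal}(Z_\ell,m/b)$. Therefore
$$\exp\{\iota\omega(\overline W_\ell-V_\ell)/s+\omega^2m/(2b)\},\qquad \iota=\sqrt{-1},$$
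is conditionally unbiased for $\exp(\iota\omega Z_\ell)$.

Each $v_k^\pm$ is a linear combination of such exponentials with $|\omega|\le4$, and its coefficients have bounded absolute sum. Taking this combination and averaging over $\ell$, we obtain from any one batch a real, conditionally unbiased estimate of $Y_k^\pm$ that is bounded by $e^{CN}$. The dependence among the components plays no role, because the estimate is a sum over $\ell$.

Allot $2N_k$ batches to each $Y_k^\pm$. In the law $\sum_i(Y_k^\pm)^i\mu_i$ of Lemma 5, replace the $i$th power by the product of the estimates from the first $i$ of these batches. Take the product of the resulting signed measures over $k$ and the two signs. Let $\widehat\mu$ be its image under the map (S.4).

The batches are conditionally independent, so $E\widehat\mu$ is the law of $\widetilde I$. The signed measure $\widehat\mu$ has mass one and norm at most $\Lambda=e^{CN^2}$. It is supported within distance $CN$ of $I(\mathbf V)$.

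Let $H(t)=\widehat\mu((-\infty,t])$. Then
$$|H(t)-1(t>0)|\le\Lambda\,1\{|I(\mathbf V)|\ge|t|-CN\}.$$
Since $EI(\mathbf V)^4\le C$, it follows that $\int\{\operatorname{var}H(t)\}^{1/2}dt\le CN\Lambda$. Let $\overline H$ be the average of $H$ over the $n$ subjects. By part 1 of Lemma 3,
$$E\|\overline H-F_I\|_1\le\frac{C}{N\sqrt m}+\frac{CN\Lambda}{\sqrt n}.$$

For $c_1$ small enough, $N\Lambda\le n^{1/4}$. Also $n^{-1/4}\le m^{-3/2}$ and $N\ge(c_1/2)\min(m,\sqrt{\log n})$. The right side is therefore of the stated order.

Finally, choose $\widehat F$ from a countable $\rho$-dense family of laws with finite mean, so that its $L_1$ distance from $\overline H$ is within $1/n$ of the infimum. Then $\rho(\widehat F,F_I)\le2\|\overline H-F_I\|_1+1/n$.

*Lower bound.* Conditions 2 hold with $x_0=0$ and $\delta_0=\kappa=1$. The two models of Section S.4 have $X_\ell\in[0,1]$, so $R(n,m,p)\ge c\,m^{-3/2}$ when $p>2m$.

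For the other term, let all components of $\mathbf X$ equal $sZ$, and let all components of each error vector equal one standard normal variable. Give $Z$ one of the densities $\phi(z)(1\pm\sin\omega z)$, where $\phi$ is the standard normal density and $\omega=2\sqrt{\log(4n)}$. In both cases $EX_\ell^4\le3$.

The subject mean is sufficient. After division by $s$, its two densities are
$$\phi_2(y)\{1\pm e^{-\omega^2/4}\sin(\omega y/2)\},$$
where $\phi_2$ is the $\mathrm{Normal}(0,2)$ density. The total variation distance between the two laws of the whole sample is thus at most $ne^{-\omega^2/4}=1/4$.

The test function $x\mapsto(s/\omega)\sin(\omega x/s)$ has Lipschitz constant one. It shows that the two laws $F_I$ are at distance at least $s(1-e^{-2\omega^2})/\omega$. Le Cam's two-point inequality gives $R(n,m,p)\ge c\,(m\log n)^{-1/2}$. Averaging the two lower bounds completes the proof. ∎
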